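# Regret Matching Need Not Converge to a Point, and Its Outcome Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite game in which every player repeatedly uses the regret matching procedure of Hart and Mas-Colell. The empirical distribution of play is known to approach the set of correlated equilibria. We ask whether it converges to a single equilibrium, and whether the outcome can be predicted from the game. Both answers are negative. On an open set of two-player $3\times3$ games, the empirical distribution has no limit with positive probability. Furthermore, regret matching simulates any counter machine with probability arbitrarily close to one, in a game with two actions per player and rational payoffs. Hence, for a fixed number of players, it is undecidable whether play settles at a strict Nash equilibrium where everyone earns at least $0.9$, or has no limiting distribution and gives everyone at most $0.1$. No computable weighting of the rounds with infinite total weight restores convergence in all games. The same construction proves that convergence of discrete-time multiplicative weights is undecidable, even with a constant step-size and uniform initialization.

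## 1 Introduction

Consider a group of agents that play the same game many times. Each agent asks how much she would have gained had she replaced every past use of her current action by another action. She then switches to that action with probability proportional to the gain. This procedure is *regret matching*. Hart and Mas-Colell (2000) proved that it drives the empirical distribution of play to the set of correlated equilibria (CE), almost surely and in every finite game. This theorem is a main reason for using the CE to predict the behavior of learning agents.

However, the set of CE is a polytope, and its points can give very different payoffs. Convergence to this set leaves two questions. Does the empirical distribution converge to one CE? Can we tell from the game which part of the polytope it approaches?

Our first main contribution answers the first question. We give an open set of two-player $3\times3$ games in which, with positive probability, the empirical distribution keeps moving forever.

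Our second main contribution answers the second question. We prove that regret matching can execute any program, so no algorithm can predict its outcome or even roughly approximate its long-run payoffs. The difficulty is that the procedure is random, and its noise grows with time, while a computation must stay correct for infinitely many steps. We store the data in ratios of cumulative payoff differences, and amplify these differences at every step so that the relative errors are summable.

Our third main contribution concerns weighted averages. In the two-player example, giving round $t$ the weight $1/t$ removes the oscillation. We show that every computable weight sequence with infinite sum fails in some game.

Our fourth main contribution is to extend the undecidability to multiplicative weights in discrete time.

### 1.1 Previous Work

Convergence of learning procedures to the set of CE was established by Foster and Vohra (1997) and Hart and Mas-Colell (2000), and extended by Cahn (2004). Hart and Mas-Colell point out that their theorem does not assert convergence to a point. The question of which CE arise from such procedures is raised in Hart (2005). We know of no earlier answer to either of our questions for their procedure.

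Cycles with geometrically growing lengths go back to the analysis of fictitious play by Shapley (1964). Daskalakis et al. (2010) found similar behavior for multiplicative weights. Our two-player game is of Shapley's type, but it needs a separate analysis, since regret matching is randomized and reacts to conditional regrets. For the unconditional variant of regret matching, Anagnostides et al. (2025) proved an exponential lower bound on the time to reach an approximate Nash equilibrium in potential games. Like them, we use the fact that a very negative regret takes a long time to recover.

The closest work is Andrade, Frongillo and Piliouras (2023), who proved that replicator dynamics in matrix games are Turing complete. Their dynamics are noiseless and run in continuous time, the input is encoded in the initial condition, and the undecidable property is reachability. They leave the discrete-time case open. Chatziafratis, Roughgarden and Wang (2019) proved PSPACE-hardness results for online gradient descent. In contrast, we prove undecidability for discrete-time procedures that start with empty memory, and the undecidable property is convergence itself. Our games have more players than those of Andrade et al.

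We use several existing ideas. Lemma 1 is a quantitative form of the block argument of Hart and Mas-Colell (2000). Computing with piecewise-constant velocities appears in Asarin, Maler and Pnueli (1995). Our margin condition is a deterministic version of the mean-based property of Braverman et al. (2018). Our profiles form an induced subgraph of the hypercube, as in the snake-in-the-box codes of Kautz (1958).

### 1.2 Outline

Section 2 defines the procedure and summarizes the results. Section 3 gives the two-player example. Section 4 builds a simulation of counter machines that tolerates arbitrary behavior near indifference. Sections 5 and 6 apply it to regret matching and to multiplicative weights. Section 7 concludes. The longer proofs are in the appendix.

## 2 Problem Formulation

Consider a game with $N$ players, each with at most $m\ge2$ actions, and payoffs $u_i(a)\in[0,1]$. Let $a_t$ be the profile played in round $t$. The cumulative regret of player $i$ from action $j$ to action $k$ is

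$$D_t^i(j,k)=\sum_{s\le t}\mathbb 1\{a_s^i=j\}\big(u_i(k,a_s^{-i})-u_i(a_s)\big).$$

We write $x^+=\max\{x,0\}$.

> **Algorithm 1: Regret matching (Hart and Mas-Colell, 2000)**
>
> **Initialization:** Fix $\mu>m-1$ and a first profile $a_1$.
>
> **For $t=1,2,\dots$,** each player $i$ acts independently given the history. With $j=a_t^i$:
> 1. For each $k\ne j$, she plays $k$ in round $t+1$ with probability $D_t^i(j,k)^+/(\mu t)$.
> 2. With the remaining probability, she plays $j$ again.

**Definition 1.** The *empirical distribution* of play is $z_t=\frac1t\sum_{s\le t}\delta_{a_s}$, where $\delta_a$ is the point mass at $a$. For positive weights $\{\omega_t\}$, the *weighted empirical distribution* is

$$z_t^\omega=\frac{\sum_{s\le t}\omega_s\delta_{a_s}}{\sum_{s\le t}\omega_s}.$$

We say that play *settles* at $a^*$ if $a_t=a^*$ for all large $t$.

### 2.1 Results and Contribution

Table 1 compares our results with earlier ones.

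| Dynamics | Games | Result | Source |
|---|---|---|---|
| Regret matching | All finite games | $z_t$ approaches the set of CE | Hart and Mas-Colell (2000) |
| Replicator, continuous time | Matrix games | Reachability is undecidable | Andrade et al. (2023) |
| Regret matching | An open set of $3\times3$ games | $z_t$ can have no limit | Theorem 1 |
| Regret matching | Binary actions, fixed $N$ | Convergence and payoffs are undecidable | Theorem 2, Corollary 1 |
| Regret matching | Binary actions | Every computable divergent weighting can fail | Theorem 3 |
| Multiplicative weights, discrete time | Binary actions, fixed $N$ | Convergence is undecidable | Theorem 4 |

*Table 1: Long-run behavior of learning dynamics.*

Our only probabilistic estimate for regret matching is the following. Any exponent below one would serve, and we do not optimize it.

**Lemma 1.** *For all $N,m$, $\mu>m-1$ and $\delta>0$ there is a constant $A_0\ge1$ with the following property. Take any game of these dimensions, and any history of length $t_0\ge1$ at the end of which all regrets are at most $1$. Given this history, with probability at least $1-\delta$,*

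$$\max_{i,j,k}D_t^i(j,k)\le A_0t^{19/20}\qquad\text{for all }t\ge t_0. \tag{1}$$

*For rational $\mu$ and $\delta$, the constant $A_0$ is computable.*

*Proof.* See Appendix A.

## 3 Regret Matching in a Two-Player Game

Let both players have the action set $\mathbb Z_3$. A player who plays $j$ against $b$ *wins* if $j=b+1$, *loses* if $j=b-1$, and *ties* if $j=b$. In the game $\Gamma_0$, a win pays $1$, a loss pays $1/2$ and a tie pays $0$.

A losing player wants to move from $j$ to $j-1$. Her regret for this move falls at rate $1$ while she wins and rises at rate $1/2$ while she loses. Each profile therefore lasts about twice as long as the previous one.

**Theorem 1.** *Let $\Gamma$ be a $3\times3$ game whose payoffs lie in $[0,1]$ and are within $1/100$ of those of $\Gamma_0$. Let $\mu>2$, and suppose $a_1$ is not a tie. Then, with positive probability, $z_t$ does not converge.*

*Proof.* See Appendix B.

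**Remark 1.** For $\Gamma_0$ itself, on the event constructed in the proof, play runs through the six non-tie profiles in stages whose end times satisfy $t_{k+1}/t_k\to2$. With $\omega_t=1/t$, the weight of a stage tends to $\log2$. Hence $z_t^\omega$ converges on that event to the uniform distribution over these profiles.

## 4 Counter Machines in Binary-Action Games

This section is deterministic. A player with actions $\{0,1\}$ is described by her cumulative payoff advantage $S^i$ of action $1$ over action $0$. We assume only that she plays the leading action when $|S^i|$ is large.

### 4.1 Trajectories with a Margin

Let $I$ be a finite set of players. We identify a profile with the set $U\subseteq I$ of players who play $1$. A *drift field* is a map $f$ from profiles to $\mathbb Q^I$ such that $f_i$ does not depend on the action of player $i$.

**Definition 2.** For $S\in\mathbb R^I$, the *depth* of player $i$ relative to $U$ is $S^i$ if $i\in U$, and $-S^i$ otherwise. The profile $U$ is *$W$-compatible* with $S$ if all depths relative to $U$ are at least $-W$. A sequence $(S_t)_{t\ge t_0}$ is an *$A$-trajectory* if, for every $t\ge t_0$,

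$$S_{t+1}-S_t\in\operatorname{conv}\big\{f(U): U\text{ is }At^{19/20}\text{-compatible with }S_t\big\}.$$

We call these profiles *available* at time $t$.

If all depths relative to $U$ exceed $W$, then $U$ is the only $W$-compatible profile.

### 4.2 From Counters to Races

A counter machine has counters $c_1,\dots,c_r\in\mathbb Z_{\ge0}$, with $r\ge1$, and a finite list of instructions. An instruction does one of the following:

- It increments a counter and jumps to a given instruction.
- It tests a counter, decrements it if it is positive, and jumps according to the result of the test.
- It halts.

The input is the initial counter vector. We assume that the first instruction does not halt. There is a fixed counter machine for which halting on a given input is undecidable (Minsky, 1967).

We translate the machine into a *race program* on positive real registers $x_0,\dots,x_r$. The program has a halting node $\bot$. Every other node $v$ has a set of one or two registers called *racers*, speeds $\rho_q\in\{1,2\}$ for them, and a multiplier $\lambda\ge1$. At $v$, the racer $p$ with the smallest $x_p/\rho_p$ wins. Register $x_p$ is multiplied by $\lambda$, and control passes to a node determined by $(v,p)$. A node with a single racer, of speed $1$, simply multiplies that register.

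We encode the counters by $x_p/x_0=4^{c_p}$. Define

$$M=(8\cdot64^{r+2})^{20},\qquad G=4M\cdot64^{r+2},\qquad\text{so that}\qquad G^{19/20}\le M/2. \tag{2}$$

A test of $c_p$ is a node with $\lambda=1$ at which register $p$ has speed $2$ and register $0$ has speed $1$. Register $p$ wins exactly when $c_p=0$. In both cases, the loser's ratio $x_q/\rho_q$ is at least twice the winner's.

Every non-halting instruction ends with a chain of $r+1$ nodes that multiplies each register once, by $M$ or by $4M$. A test has one such chain for each outcome. To increment $c_p$, we use $4M$ for register $p$ only. To decrement $c_p$, we use $4M$ for all registers except $p$. To keep the counters unchanged, we use $M$ throughout.

Executing an instruction thus takes at most $r+2$ nodes, and no node is its own successor.

### 4.3 From Races to a Drift Field

The set $I$ contains:

- one player for each register;
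- a *shuttle* $h$;
- a *marker* $v$ for each node, including $\bot$;
- a marker $e=(v,p)$ for each non-halting node $v$ and each of its racers $p$.

Suppose that racer $p$ at node $v$ leads to node $w$, and let $q$ be the other racer, if there is one. Table 2 lists a path of profiles from $\{v\}$ to $\{w\}$. Its entries are the rates at which depths change, relative to the profile of that row. Registers that are not racers have rate $0$. A marker has rate $-1$ if it is the next player to switch, and rate $+1$ otherwise.

| Phase | Profile | Next to switch | $h$ | $p$ | $q$ |
|---|---|---|---|---|---|
| 1 | $\{v\}$ | $h$ | $-1$ | $0$ | $0$ |
| 2 | $\{v,h\}$ | $p$ | $+1$ | $-\rho_p$ | $-\rho_q$ |
| 3 | $\{v,h,p\}$ | $e$ | $0$ | $+\rho_p$ | $0$ |
| 4 | $\{v,e,h,p\}$ | $v$ | $0$ | $0$ | $0$ |
| 5 | $\{e,h,p\}$ | $p$ | $0$ | $-\lambda\rho_p$ | $0$ |
| 6 | $\{e,h\}$ | $h$ | $-1$ | $+\lambda\rho_p$ | $+\rho_q$ |
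| 7 | $\{e\}$ | $w$ | $+1$ | $0$ | $0$ |
| 8 | $\{e,w\}$ | $e$ | $+1$ | $0$ | $0$ |

*Table 2: Executing one node. At the profile $\{\bot\}$, every player has rate $+1$.*

The first two rows do not depend on which racer wins. In phase 2 the shuttle records the duration of the race. In phase 6 it replays this duration, which multiplies the winner by $\lambda$ and restores the loser.

For a listed profile $U$, let $f_i(U)$ be the rate of $i$ if $i\in U$, and minus that rate otherwise. We must check that $f_i$ does not depend on $i$'s own action. Comparing the listed sets by size shows that two of them differ in exactly one player only when they are consecutive on one of the paths. At each such step, the switching player has rate $-c$ before the switch and $+c$ after it, for some $c\ge1$. Both rates give the same value of $f_i$.

We may therefore extend $f_i$ so that it is invariant under changing $i$'s action, and set it to zero where it is still undefined. This gives a drift field.

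**Lemma 2 (One Node).** *There is a constant $C$, computable from the machine, with the following property. Consider an $A$-trajectory and a node $v\ne\bot$. Suppose that at time $t$ all depths relative to $\{v\}$ lie in $[\ell,L]$, and denote the register depths by $x_0,\dots,x_r$. Let $p$ be a racer such that $x_q/\rho_q\ge\frac32x_p/\rho_p$ for any other racer $q$, and let $w$ be the resulting successor. Suppose that*

$$W\ge\max\{1,\,A(t+60L)^{19/20}\},\qquad \ell\ge CW.$$

*Then there is a time $t'\in(t,t+60L]$ such that only profiles on the path of $(v,p)$, including $\{w\}$, are available during $[t,t']$. At time $t'$, relative to $\{w\}$:*

1. *All depths are at least $\frac18\min_jx_j$.*
2. *The shuttle and the markers have depth at most $61L$, and the shuttle has depth at least $(t'-t)/4$.*
3. *If $w\ne\bot$, the depth of register $p$ is within $CW$ of $\lambda x_p$, and that of every other register $j$ is within $CW$ of $x_j$.*

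*Proof.* See Appendix C.

The next lemma is the basis of Theorems 2–4. Let $v_0$ be the first node. Let $y\in\mathbb Z^I$ be the vector whose depths relative to $\{v_0\}$ are $4^{c_p}$ for register $p\ge1$, where $c$ is the input, and $1$ for all other players.

**Lemma 3 (Simulation).** *Given a machine, an input and a rational $A\ge1$, one can compute $\tau_0$ with the following property. Let $\tau\ge\tau_0$, and consider an $A$-trajectory that starts at a time $1\le t_0\le\tau$ with*

$$e^{-1/16}\le \frac{S_{t_0}^i}{\tau y_i}\le e^{1/16}\qquad\text{for all }i\in I. \tag{3}$$

*Number the executed instructions $s=0,1,\dots$. Then:*

1. *There are times $t_0<t_1<\cdots$ with $t_s\le2\tau\|y\|_\infty G^s$ such that, for each non-halting instruction $s$, every profile available during $[t_s,t_{s+1}]$ lies on a path taken in executing that instruction.*
2. *If the machine halts, then eventually only $\{\bot\}$ is available, and all depths relative to it tend to infinity.*
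3. *If the machine does not halt, then $S_t/t$ has no limit.*

*Proof.* See Appendix D.

## 5 Undecidability for Regret Matching

Learning starts from $S=0$, so the game itself must create the initial condition (3). We add one more player, the *starter* $\sigma$. For parameters $B\ge1$ and $\varepsilon>0$, define

$$g_\sigma(a)=\varepsilon,\qquad g_i(a)=\begin{cases}By_i,&a^\sigma=0,\\ f_i(a^{-\sigma}),&a^\sigma=1,\end{cases}\qquad i\in I.$$

Let $F=\max_{i\in I,a}|g_i(a)|\ge1$, and assume $\varepsilon\le F$. Let $a^*=\{\sigma,\bot\}$. The payoffs are

$$u_i(a)=\frac1{20}\left(1+\frac{a^ig_i(a)}F\right)+\frac9{10}\,\mathbb 1\{a^{-i}=(a^*)^{-i}\}. \tag{4}$$

They lie in $[0,1]$, and the advantage of action $1$ over action $0$ is $g_i/(20F)$. In particular, $a^*$ is a strict Nash equilibrium at which every player earns at least $0.9$. The number of players depends only on the machine.

**Theorem 2.** *Given a counter machine, an input, and rationals $\mu>1$ and $\delta\in(0,1)$, one can compute a game of the form (4) with rational payoffs and the following property. Run regret matching from any first profile with $a_1^\sigma=0$. Then, with probability at least $1-\delta$:*

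1. *If the machine halts, play settles at $a^*$.*
2. *If the machine does not halt, $z_t$ has no limit, and every player earns at most $0.1$ in all but finitely many rounds.*

*Proof.* Take $B=1$. Let $A_0$ be an integer given by Lemma 1 for $m=2$ and failure probability $\delta/2$. Let $\tau_0\ge1$ be an integer given by Lemma 3 for $A=41FA_0$. These constants do not depend on $\varepsilon$, so we may set $\varepsilon=\delta/(2\tau_0)$.

While the starter plays $0$, her regret is $t\varepsilon/(20F)$. She therefore switches with probability $\varepsilon/(20F\mu)\le\varepsilon$ in each round. She never switches back, since action $1$ is dominant. Let $\tau$ be the last round in which she plays $0$. Then $\tau$ is almost surely finite, and $\mathbb P(\tau<\tau_0)\le\delta/2$. Hence, with probability at least $1-\delta$, we have $\tau\ge\tau_0$ and (1) holds for all $t\ge1$. We work on this event.

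For $i\in I$, let

$$S_t^i=\sum_{s\le t}g_i(a_s)=20F\big(D_t^i(0,1)-D_t^i(1,0)\big).$$

Then $S_\tau=\tau y$, whatever the players in $I$ did until then.

The regret from the action that a player is not currently using is non-negative. Indeed, either she never used that action, or its regret was positive when she last left it and has not changed since. Thus $a_{t+1}^i=0$ implies

$$S_t^i\le S_{t+1}^i+F\le20F\,D_{t+1}^i(0,1)+F\le At^{19/20}.$$

Symmetrically, $a_{t+1}^i=1$ implies $S_t^i\ge-At^{19/20}$. So for $t\ge\tau$ the profile $a_{t+1}^{-\sigma}$ is available at time $t$, and $(S_t)_{t\ge\tau}$ is an $A$-trajectory. We apply Lemma 3 with $t_0=\tau$.

If the machine halts, part 2 of the lemma shows that play settles at $a^*$. Otherwise $S_t/t$ has no limit. Since $S_t/t$ is a fixed linear function of $z_t$, neither does $z_t$. Moreover, every profile played after round $\tau$ lacks the marker $\bot$ and contains another marker. It differs from $a^*$ in at least two coordinates, so the last term of (4) vanishes for every player. ∎

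**Corollary 1.** *There is a fixed $N$ such that the following holds for every rational $\mu>1$. Consider $N$-player binary-action games with rational payoffs, with regret matching started from the all-zero profile.*

1. *No algorithm distinguishes the games in which outcome 1 of Theorem 2 has probability at least $0.99$ from those in which outcome 2 does.*
2. *There is no computable function $T$ of the game such that, whenever play settles with probability at least $0.99$, it has settled by round $T$ with probability at least $1/2$.*

*Proof.* Apply Theorem 2 with $\delta=0.01$ to a machine whose halting problem is undecidable. This gives part 1. Suppose $T$ as in part 2 exists and the machine halts. Then with positive probability the simulation is correct and $a_T=a^*$. Each instruction takes at least one round, so the machine halts within $T$ instructions. This would decide halting. ∎

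**Remark 2.** The first profile can also be uniformly random. Use $k$ starters, and let $g_i=f_i$ only when all of them play $1$. At least one starter begins at $0$ with probability $1-2^{-k}$, and the proof then applies as before.

### 5.1 Weighted Empirical Distributions

Non-uniform averaging is common in equilibrium computation (Brown and Sandholm, 2019; Zhang, Lerer and Brown, 2022), and Remark 1 shows that it can create a limit. The next theorem shows that no computable schedule for averaging the play does so in every game.

**Theorem 3.** *Let $\{\omega_t\}$ be a computable sequence of positive rationals with $\sum_t\omega_t=\infty$. For all rational $\mu>1$ and $\delta\in(0,1)$ there are a binary-action game and a set $E$ of profiles such that, starting from the all-zero profile, with probability at least $1-\delta$,*

$$\liminf_{t\to\infty}z_t^\omega(E)=0,\qquad\limsup_{t\to\infty}z_t^\omega(E)=1.$$

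*Proof.* Let $H(n)=\sum_{t\le n}\omega_t$. For $b\ge1$, let $\Lambda(b)$ be the least $n$ with $H(n)\ge b\,H(2^{b^2})$. This function is computable. Hence there is a counter program that, on input $b$, executes $n(b)\ge\max\{b,\Lambda(b)\}$ non-halting instructions and stops with all counters at zero.

After each of its non-halting instructions, insert three increments of a new output counter. The new program executes $4n(b)$ instructions and outputs $3n(b)\ge3b$. Form a non-halting machine from two copies of this program that run alternately, with the input and output counters exchanged in the second copy. Start it with $b=1$. Since the inputs at least triple, at most $2b$ instructions precede the run whose input is $b$.

Apply the construction of Theorem 2, and let $E$ be the set of profiles that contain a marker of the first copy. By part 1 of Lemma 3, play lies in $E$ throughout each run of the first copy, and outside $E$ throughout each run of the second copy, except during the last instruction of the run.

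The run with input $b$ starts by time $2\tau\|y\|_\infty G^{2b}$, which is at most $2^{b^2}$ for large $b$. Its last instruction starts after time $\Lambda(b)$. The rounds in $(2^{b^2},\Lambda(b)]$ carry at least a fraction $1-1/b$ of the weight up to time $\Lambda(b)$. Letting $b\to\infty$ along the runs of each copy proves the claim. ∎

## 6 Undecidability for Multiplicative Weights

Under multiplicative weights with step-size $\eta>0$, each player starts from the uniform mixed action and updates it by

$$\pi_{t+1}^i(j)\ \propto\ \pi_t^i(j)\exp\big(\eta\,u_i(j,\pi_t^{-i})\big).$$

We also write $\pi_t$ for the resulting product distribution over profiles.

**Theorem 4.** *Given a counter machine, an input and a rational $\eta>0$, one can compute a game of the form (4) with rational payoffs and the following property. If the machine halts, then $\pi_t\to\delta_{a^*}$. Otherwise, neither $\pi_t$ nor $\frac1t\sum_{s\le t}\pi_s$ converges. Hence convergence is undecidable for binary-action games with a fixed number of players.*

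*Proof.* Let $B$ be a large integer, so that $F=B\|y\|_\infty$, and set $\varepsilon=20F/B^2\le F$. For $i\in I$, let $S_t^i=\sum_{s\le t}\mathbb E_{a\sim\pi_s}g_i(a)$. The log-odds of player $i$ in round $t+1$ are $\eta S_t^i/(20F)$. The starter plays $0$ in round $t$ with probability

$$\alpha_t=\frac1{1+e^{\eta(t-1)/B^2}}.$$

Let $t_0=\lceil B^{5/2}\rceil$ and $\tau=B\sum_{t\le t_0}\alpha_t\ge B^3/(1+e^\eta)$. Since $f$ does not depend on $B$, we have $\|S_{t_0}-\tau y\|_\infty=O(B^{5/2})$. Thus, for large $B$, condition (3) holds, $t_0\le\tau$, and $\tau$ exceeds the constant $\tau_0$ of Lemma 3 for $A=2$.

For $t\ge t_0$, call a profile *bad* if the starter plays $0$ or if its restriction to $I$ is not $t^{19/20}$-compatible with $S_t$. The probability of a bad profile under $\pi_{t+1}$ is at most

$$\beta_t=e^{-\eta t/B^2}+|I|\,e^{-\eta t^{19/20}/(20F)}.$$

Therefore $S_{t+1}-S_t$ is a convex combination of drifts of compatible profiles, plus an error of sup-norm at most $2F\beta_t$. We have $2F\sum_{t\ge t_0}\beta_t\to0$ as $B\to\infty$, so we can make this sum at most $1$. All these estimates are explicit, so a suitable $B$ is computable.

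Subtract the accumulated errors from $S_t$ to obtain $\tilde S_t$, with $\|\tilde S_t-S_t\|_\infty\le1$. Then $(\tilde S_t)$ is a $2$-trajectory, and Lemma 3 applies.

If the machine halts, all depths relative to $\{\bot\}$ tend to infinity, so $\pi_t\to\delta_{a^*}$. Otherwise $S_t/t$ has no limit. It is a linear function of $\frac1t\sum_{s\le t}\pi_s$, so this average has no limit, and neither does $\pi_t$. ∎

## 7 Conclusions

We studied what regret matching does as it approaches the set of correlated equilibria. Its empirical distribution need not converge, and no computable weighting with infinite sum repairs this in every game. Its long-run outcome cannot be predicted by any algorithm, even when the two candidate outcomes give very different payoffs. The simulation only requires that players follow a clearly leading action, so it also applies to multiplicative weights.

Our non-convergence example has two players and survives perturbations of the payoffs. Our undecidability results use a large fixed number of players and exact rational payoffs. We do not know whether undecidability holds for two players, or under small perturbations of the payoffs.

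## References

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.

E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. *AAAI*, 2019.

A. Cahn. General procedures leading to correlated equilibria. *International Journal of Game Theory*, 33, 2004.

V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

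C. Daskalakis, R. Frongillo, C. Papadimitriou, G. Pierrakos and G. Valiant. On learning algorithms for Nash equilibria. *SAGT*, 2010.

D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21, 1997.

S. Hart. Adaptive heuristics. *Econometrica*, 73(5), 2005.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

W. H. Kautz. Unit-distance error-checking codes. *IRE Transactions on Electronic Computers*, 1958.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, Princeton University Press, 1964.

H. Zhang, A. Lerer and N. Brown. Equilibrium finding in normal-form games via greedy regret minimization. *AAAI*, 2022.

## Appendix A. Proof of Lemma 1

All implicit constants depend only on $N,m,\mu$, and are computable. Fix a player $i$ and let $\Phi_t=\sum_{j,k}(D_t^i(j,k)^+)^2$. Let $P_t^n$ be the transition matrix of player $n$ in Algorithm 1 at time $t$.

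Fix $t\ge t_0$ and a block length $1\le b\le\lceil t^{2/5}\rceil$, and condition on the first $t$ rounds. The inequality $((x+d)^+)^2\le(x^+)^2+2x^+d+d^2$ gives

$$\Phi_{t+b}\le\Phi_t+2\mu t\sum_{s=1}^b\phi(a_{t+s})+m^2b^2, \tag{5}$$

where

$$\phi(a)=\sum_kP_t^i(a^i,k)\big(u_i(k,a^{-i})-u_i(a)\big)\in[-1,1].$$

Let $(\hat a_s)_{s\ge0}$ start at $a_t$, with each player $n$ independently following the fixed matrix $P_t^n$. Each average regret changes by at most $2s/t$ between times $t$ and $t+s$. Corresponding rows of $P_t^n$ and $P_{t+s}^n$ are therefore within total variation distance $2s/t$. We can couple the two processes so that they agree throughout the block, except with probability at most $Nb^2/t$.

Let $\nu_s$ be the law of $\hat a_s^i$. By independence of the players,

$$\mathbb E\phi(\hat a_s)=\sum_j\big(\nu_{s+1}(j)-\nu_s(j)\big)\,\mathbb Eu_i(j,\hat a_s^{-i})\le\|\nu_{s+1}-\nu_s\|_1.$$

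Put $\theta=(m-1)/\mu\in(0,1)$. Then $P_t^i=(1-\theta)\mathrm{Id}+\theta Q$ for a stochastic matrix $Q$. So $\nu_s$ is a binomial mixture of the laws $\nu_0Q^k$. By unimodality of the binomial distribution,

$$\|\nu_{s+1}-\nu_s\|_1\le\|\mathrm{Bin}(s+1,\theta)-\mathrm{Bin}(s,\theta)\|_1=2\theta\max_k\mathbb P(\mathrm{Bin}(s,\theta)=k)=O(s^{-1/2}).$$

Substituting into (5), the expected increase of $\Phi$ over the block is at most

$$O\big(t\sqrt b+b^3+b^2\big)=O(t^{6/5}).$$

Any time $T\ge t_0$ is reached in $O(T^{3/5})$ blocks, and $\Phi_{t_0}\le m^2$. Hence $\mathbb E\Phi_T=O(T^{9/5})$.

For $T=k^{20}\ge t_0$, Markov's inequality gives

$$\mathbb P\big(\Phi_T>A_1^2k^{38}\big)=O(A_1^{-2}k^{-2}).$$

Choose $A_1\ge1$ so that these probabilities, summed over $k$ and over the players, total at most $\delta$. If $t\ge t_0$ and $k^{20}\le t<(k+1)^{20}$, then $t$ is within $2^{20}k^{19}$ rounds of $\max\{t_0,k^{20}\}$. Regrets change by at most $1$ per round, so (1) holds with $A_0=A_1+2^{20}$. ∎

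## Appendix B. Proof of Theorem 1

Call the move $j\to j-1$ *forward* and the move $j\to j+1$ *backward*. In each round, the two regrets of a player's current action change as follows, up to an error of $0.02$ and never by more than $1$.

| | Win | Loss | Tie |
|---|---|---|---|
| Forward regret | $-1$ | $+1/2$ | $+1/2$ |
| Backward regret | $-1/2$ | $-1/2$ | $+1$ |

As long as no backward move has occurred, the forward regret of every action not currently in use is non-negative. Such an action was either never used, or was last left by a forward move.

**Stages.** Stage $k$ starts after round $t_k$, in the following situation:

- No backward regret has ever been positive.
- One player, the *mover*, is losing and has positive forward regret.
- The other player, the *waiter*, has forward regret $-X_k<0$.

The stage ends at the first time $t_{k+1}$ at which the waiter's forward regret is positive. Let $\Delta_k=t_{k+1}-t_k$. The situation above holds at $t_1=1$, with $X_1\ge0.98$.

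**An initial history.** Consider the play in which the mover moves forward at the start of each stage and no other moves occur. Every finite prefix of this play has positive probability, because staying always has probability at least $1-2/\mu$. There are no ties, all regrets are at most $0.52$, and

$$\frac{X_k}{0.52}\le\Delta_k\le\frac{X_k}{0.48}+1,\qquad0.98\Delta_k-0.52\le X_{k+1}\le\Delta_k.$$

In particular $X_{k+1}\ge1.88X_k-0.52$, so $X_k\to\infty$. Eventually $X_{k+1}\ge1.8X_k$ and $\Delta_k\le2.2X_k$. Hence, for all large $k$,

$$1.5X_k\le X_{k+1}\le\Delta_k\le3X_k,\qquad t_k\le6X_k. \tag{6}$$

Let $A_0$ be given by Lemma 1 with $\delta=1/2$. Follow this play until time $t_{k_0}$, where $k_0$ is large in terms of $A_0$ and (6) already holds for the six preceding stages. With positive probability, this history occurs and (1) holds afterwards. We show by induction that, on this event, the stages continue forever and satisfy (6).

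**The inductive step.** Let $k\ge k_0$ and $W=A_0(9X_k)^{19/20}$. This bounds all regrets up to time $t_k+3X_k$. By the choice of $k_0$, the ratio $W/X_k$ is as small as we need. Follow stage $k$ for at most $3X_k$ rounds, stopping earlier if a backward regret becomes positive.

The waiter does not move during this period. The mover's losing and tying actions start with non-negative forward regrets, which increase by at least $0.48$ with each use. These two actions are therefore used at most $5W$ times in total.

We claim that no backward regret becomes positive. The players alternate as movers, and each mover ends her stage one step forward. So every action of either player was the mover's winning action in some stage $j\in\{k-6,\dots,k-1\}$. In that stage it won at least $X_{j+1}\ge3^{-5}X_k$ times, and each win lowered its backward regret by at least $0.48$. Only ties raise a backward regret, and stages $k-6,\dots,k$ contain at most $35W$ ties. Every backward regret is thus at most

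$$-0.48\cdot3^{-5}X_k+35W<0.$$

In all but $5W$ rounds, the waiter loses and her forward regret rises by between $0.48$ and $0.52$. Hence the stage ends, and

$$\frac{X_k}{0.52}-O(W)\le\Delta_k\le\frac{X_k}{0.48}+O(W)\le3X_k.$$

At time $t_{k+1}$, the forward regret of the mover's winning action is at least $-\Delta_k$ and at most

$$W-0.98(\Delta_k-5W)\le-1.5X_k.$$

Since this regret is negative, that action is currently in use. The next stage therefore starts with the roles exchanged, and $1.5X_k\le X_{k+1}\le\Delta_k$. Also $t_{k+1}\le9X_k\le6X_{k+1}$. This completes the induction.

**Non-convergence.** By (6), $\Delta_k\ge t_k/4$. If $z_t\to z$, then the stage averages

$$\frac{t_{k+1}z_{t_{k+1}}-t_kz_{t_k}}{\Delta_k}$$

also converge to $z$. However, stage $k$ spends all but $o(\Delta_k)$ rounds at one profile, and consecutive stages have different such profiles. This is a contradiction. ∎

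## Appendix C. Proof of Lemma 2: One Node

### C.1 The Motion without a Margin

First consider continuous-time motion at the rates of Table 2, where a player switches exactly when her depth reaches zero. Let $d_h,d_e,d_v,d_w$ be the initial depths of these four players. The eight phases have lengths

$$\begin{aligned}
L_1&=d_h,& L_5&=L_3/\lambda,\\
L_2&=x_p/\rho_p,& L_6&=L_2,\\
L_3&=d_e+L_1+L_2,& L_7&=d_w+L_1+\dots+L_6,\\
L_4&=d_v+L_1+L_2+L_3,\qquad& L_8&=L_4+L_5+L_6+L_7.
\end{aligned}$$

Indeed, $p$ wins the race in phase 2 and leaves the other racer at depth $x_q-\rho_qL_2\ge x_q/3$. The shuttle gains depth $L_2$ in that phase and keeps it until phase 6. Register $p$ gains depth $\rho_pL_3$ in phase 3 and loses it at rate $\lambda\rho_p$ in phase 5. In phase 6, register $p$ gains depth $\lambda\rho_pL_2=\lambda x_p$, and register $q$ returns to depth $x_q$. The remaining lengths follow because markers move at unit speed.

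After phase 8, continue at $\{w\}$ for time $L_2/2$. Let $T^*$ be the total elapsed time. The lengths $L_1,\dots,L_8$ are at most $1,1,3,6,3,1,16,26$ times $L$, respectively, so $T^*\le58L$. Also,

$$T^*=(L_1+L_2+L_3)+2L_8+L_2/2\le L_4+L_6+2L_8\le3L_8.$$

At the end, the shuttle has depth at least $L_7+L_8-L_2/2\ge L_8\ge T^*/3$. Every marker has depth at least $L_2/2\ge x_p/4$. Every register has at least its initial depth, and if $w\ne\bot$ the registers have exactly the values prescribed by the race program.

Since $\lambda\le4M$, every phase lasts at least $\ell/(4M)$. A player who has just switched moves away from zero at rate at least $1$ for a whole phase. Apart from the losing racer, and the shuttle in the final period, a depth decreases only in the phase that ends with that player's switch. Hence, throughout each phase and the final period:

> (∗) Every player, other than the one who has just switched and the one who switches at the end of the phase, has depth at least $\ell/(4M)$.

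### C.2 The Effect of the Margin

In this part, implicit constants depend only on the machine. We take $C$ large compared with them and with $M$. Up to time $t+60L$, every available profile is $W$-compatible.

We prove by induction over the phases that the trajectory starts each phase with all depths above $W$, and with its time and all depths within $O(W)$ of their values in Section C.1. This is true for phase 1.

Consider a phase with profile $U$, in which player $i$ is next to switch. While all depths exceed $W$, only $U$ is available, so the trajectory moves at exactly the rates in Table 2. The player who has just switched is moving away from zero. By (∗), player $i$ is therefore the first whose depth falls to $W$ or below. Her speed is at least $1$, so this happens within $O(W)$ rounds of the end of the phase in Section C.1. At that time all other depths are at least $\ell/(4M)-O(W)$.

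As long as these other depths exceed $W$, only $U$ and the next profile $U\triangle\{i\}$ can be available. Both have the same value of $f_i$. Thus $S^i$ continues at the same speed, and passes beyond the far side of $[-W,W]$ within $2W+1$ rounds. During these rounds every other coordinate changes by $O(W)$, so its depth stays above $W$. This proves the inductive step.

After the eighth switch, continue for $\lfloor L_2/2\rfloor$ rounds, and call the resulting time $t'$. Only $\{w\}$ is available during these rounds. We have $t'-t=T^*+O(W)\le60L$, and all depths are within $O(W)$ of their final values in Section C.1. Since $\ell\ge CW$, this gives parts 1 and 3, and the lower bound in part 2. The shuttle and the markers move at speed at most $1$, which gives the upper bound $61L$. ∎

## Appendix D. Proof of Lemma 3: Simulation

Let $\bar x$ be the registers of the exact race program, started from $\tau(1,4^{c_1},\dots,4^{c_r})$. They never decrease, and during instruction $s$ they lie between $\tau M^s$ and $\tau\|y\|_\infty(4M)^{s+1}$. Define

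$$\ell_s=\frac{\tau M^{s-1}}{10},\qquad W_s=A\big(128\,\tau\|y\|_\infty G^{s+1}\big)^{19/20}.$$

By (2),

$$\frac{W_s}{\tau M^s}\le C'\tau^{-1/20}2^{-s},$$

where $C'$ is computable and does not depend on $\tau$ or $s$. We can therefore compute $\tau_0$ such that, for every $\tau\ge\tau_0$,

$$\ell_s>(C+1)W_s+A^{20}\ \text{ for all }s,\qquad\sum_{s\ge0}(r+2)\frac{4CW_s}{\tau M^s}\le\frac1{16}. \tag{7}$$

### D.1 Executing the Program

We apply Lemma 2 once per node. Call $t_0$ and the successive times $t'$ *checkpoints*, and number them $n=0,1,\dots$. We claim that if checkpoint $n$ is the start of a non-halting node of instruction $s$, then relative to that node:

- (a) Each register depth is within a factor $e^{1/8}$ of its exact value.
- (b) All depths are at least $\ell_s$.
- (c) The current time and all depths are at most $L=2\cdot64^n\max_j\bar x_j$.

These hold at $n=0$ by (3). Suppose they hold up to checkpoint $n$.

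By (a), the racer that wins in the exact program wins here by a factor of at least $2e^{-1/4}>3/2$. Since $n\le(r+2)(s+1)$, we have $L\le2\tau\|y\|_\infty G^{s+1}$. Together with (b), (c) and (7), this shows that Lemma 2 applies with $W=W_s$. The trajectory therefore follows the correct path to the correct next node.

Suppose that this node is not $\bot$. Before the step, the register depths are at least $e^{-1/8}\tau M^s$. Part 3 of Lemma 2 thus changes the logarithm of each ratio $x_j/\bar x_j$ by at most $4CW_s/(\tau M^s)$. These logarithms start in $[-1/16,1/16]$, and by (7) their total change is at most $1/16$. This proves (a) at the next checkpoint.

By part 1 of Lemma 2, all new depths are at least $e^{-1/8}\tau M^s/8\ge\ell_{s+1}\ge\ell_s$, which proves (b). Finally, (c) follows from (a) for the registers, from part 2 of Lemma 2 for the other players, and from $t'\le t+60L$ for the time.

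Let $t_s$ be the checkpoint at which instruction $s$ starts. There $n\le(r+2)s$ and $\max_j\bar x_j\le\tau\|y\|_\infty(4M)^s$. The time bound in (c), which also holds on arrival at $\bot$, gives $t_s\le2\tau\|y\|_\infty G^s$. This proves part 1.

### D.2 The Halting Case

Suppose $\bot$ is reached at time $t$, at the end of instruction $s$. By part 1 of Lemma 2 and (7), every depth exceeds $At^{19/20}+A^{20}$. At $\{\bot\}$ all depths increase at rate $1$. For every $k\ge0$,

$$A(t+k)^{19/20}\le At^{19/20}+Ak^{19/20}\le At^{19/20}+A^{20}+k.$$

By induction on $k$, the depths remain above the margin and only $\{\bot\}$ is available. This proves part 2.

### D.3 The Non-Halting Case

Let $T_n$ be the time of checkpoint $n$. The depth of register $0$ at time $T_n$ is at least $\frac\tau2M^{\lfloor n/(r+2)\rfloor}$. The drift field is bounded, so $T_n$ grows at least exponentially in $n$.

Suppose that $S_t/t$ converges. The shuttle's coordinate changes sign during every node, so $S_t^h/t\to0$. Part 2 of Lemma 2 then gives

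$$T_{n+1}-T_n\le4\,|S^h_{T_{n+1}}|=o(T_{n+1}).$$

Hence $T_{n+1}/T_n\to1$, which contradicts exponential growth. This proves part 3. ∎
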